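\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{An Unbounded Gap between Spectral Rates and Global Rates\\ of First Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral analysis predicts the convergence rate of first order methods from a convex set that contains the numerical ranges of the Jacobians. In the classical cases, Lyapunov analysis of a modified method recovers this rate for nonlinear problems up to a constant factor. For strongly convex minimization the factor is at most two. We prove that there is no such principle in general. For every large $\kappa$ we construct a convex set of condition number at most $\kappa$ for which every method is slower on smooth nonlinear equations than the spectral rate by a factor $(\log\kappa)^c$, where $c>0$ is an absolute constant. The bound covers randomized and parallel methods, even those that see all derivatives. Hence affine problems are not the hardest monotone problems up to a constant, and no construction of flows, discretizations and strong Lyapunov functions can always recover a fixed fraction of the spectral rate.
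\end{abstract}

\section{Introduction}
We study first order methods for the strongly monotone equation
\begin{equation}\label{eq:F}
F(x)=0,\qquad F:\R^d\to\R^d .
\end{equation}
Strongly convex minimization is the case $F=\nabla f$, while saddle point problems and games have nonsymmetric Jacobians. These settings can be described together by a convex set $\Omega\subset\C$ that contains the numerical range of every Jacobian $F'(x)$.

The oldest way to design a fast method for \eqref{eq:F} is to treat $F$ as affine. The best linear rate is then $e^{-kg_\Omega}$, where $g_\Omega$ is the value at the origin of the Green function of $\Omega$. For an interval this leads to the heavy ball method \citep{polyak}. That method can cycle on nonlinear problems \citep{lrp}, and no constant choice of its parameters accelerates it on the whole class \citep{gtd}.

Lyapunov analysis repairs this defect. \citet{chenluo} start from a flow with a \emph{strong Lyapunov function} $\mathcal L$ and discretize it in such a way that
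\begin{equation}\label{eq:lyap}
\mathcal L_{k+1}-\mathcal L_k\leqslant-\alpha\mathcal L_{k+1}
\end{equation}
holds globally. For their accelerated schemes, $\alpha$ has the order $\sqrt{\mu/L}$ predicted by spectral analysis. They close by noting that a systematic way of finding such functions is missing, although design tools exist for linear problems. Behind this remark lies a basic question.
\begin{quote}
\emph{Can the spectral rate always be attained on nonlinear problems, by some method and up to a universal constant factor?}
\end{quote}
There are good reasons to expect so. It is true for intervals and for the class of strongly monotone Lipschitz maps. Moreover, for every convex $\Omega$, passing from normal matrices to arbitrary matrices costs nothing in the rate \citep{beck}.

In this paper we show that the answer is no. For suitable sets $\Omega$ of condition number at most $\kappa$, every method meets a smooth problem on which
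\[
\nm{x_k-x^*}\geqslant\frac12\exp\Big(-\frac{k\,g_\Omega}{(\log\kappa)^c}\Big)\nm{x_0-x^*}.
\]
The loss is in the rate itself, so it cannot be absorbed by a prefactor that depends on $\Omega$.

As usual, the hard problem is a chain in which each query reveals one more coordinate and whose solution decays slowly. For a translation invariant linear chain, the first property makes the symbol analytic, so that its argument determines its modulus. Narrowing the numerical range then forces the solution to decay faster. We break this link in three steps.
\begin{itemize}
\item We take a linear operator whose symbol has an argument that decreases very slowly with the frequency.
\item We add a nonlinear force that lowers the argument of $\dual{F'(x)u,u}$ unless $u$ has a component of much lower frequency. Such a component moves the Rayleigh quotient to a part of $\Omega$ where a larger argument is allowed. The force vanishes on step functions. For this reason we can almost stop it from running ahead along the chain, by subtracting a gradient, at almost no cost to the solution.
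\item We restrict the operator to decreasing profiles and take its Yosida approximation. The constraint absorbs what still runs ahead, and it keeps the sum of the forces over all scales small.
\end{itemize}

The closest works are \citet{azizian} and \citet{droritaylor}. The former describes smooth games by spectral shapes, with lower bounds from linear problems and upper bounds that hold locally. The latter uses a nonquadratic function to show that, for an ill-conditioned interval, nonlinearity costs a factor of about two. To our knowledge, no unbounded separation was known for a convex $\Omega$. We borrow several ideas. Chains with hidden coordinates go back to \citet{ny}, and we use the random embedding of \citet{ws} and \citet{cdhs}. Hard instances were obtained by regularizing polyhedral ones in \citet{gn} and \citet{drori}. That a nonlinear element can evade the relation between gain and phase is an old theme in control \citep{clegg}, although the element used here is quite different.

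Section~\ref{sec:main} defines the problem classes and states the result. Section~\ref{sec:frac} collects bounds on the linear operator, and Section~\ref{sec:force} constructs the nonlinear force. Section~\ref{sec:chain} combines the two into a monotone chain. Section~\ref{sec:proof} estimates the Green function and completes the proof, and Section~\ref{sec:end} discusses what remains open.

\section{Spectral Rates and Global Rates}\label{sec:main}
\subsection{Problem classes}
The numerical range of a real matrix $A$ is $W(A)=\{\dual{Au,u}:u\in\C^d,\ \nm u=1\}$. A \emph{shape} is a compact convex subset $\Omega$ of the open right half-plane that is symmetric about the real axis and is not a point. Its condition number is $\max_\Omega|\lambda|/\min_\Omega\Re\lambda$. Let $\mathcal M(\Omega)$ consist of all $C^\infty$ maps $F:\R^d\to\R^d$, in all dimensions, such that
\[
W(F'(x))\subset\Omega\quad\forall\,x\in\R^d .
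\]
Each of them is Lipschitz and strongly monotone, and so has a unique zero $x^*$. We write $G_\Omega$ for the Green function of $\C\setminus\Omega$ with pole at infinity, and call $g_\Omega=G_\Omega(0)$ the \emph{spectral rate}.

\subsection{Existing works}
By the Faber polynomial estimate of \citet{beck}, for each shape and each $k$ there is a real polynomial $p_k$ of degree at most $k$ with $p_k(0)=1$ and $\nm{p_k(A)}\leqslant3e^{-kg_\Omega}$ whenever $W(A)\subset\Omega$. So for every affine $F\in\mathcal M(\Omega)$, $k$ evaluations give
\begin{equation}\label{eq:affine}
\nm{x_k-x^*}\leqslant3e^{-kg_\Omega}\nm{x_0-x^*}.
\end{equation}
For applications of numerical ranges and Green functions in optimization, see \citet{bsd} and \citet{sa}.

If $\Omega=[\mu,L]$ and $\kappa=L/\mu$, then $g_\Omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. The optimal global rate is $-\log(1-\kappa^{-1/2})\geqslant g_\Omega/2$ \citep{vanscoy,droritaylor}, and \citet{chenxu} derive it from a strong Lyapunov function. If $\Omega=\{\Re\lambda\geqslant\mu,\ |\lambda|\leqslant L\}$ and $\kappa$ is large, the extragradient method attains $g_\Omega$ up to a constant \citep{tseng,azizian}. \citet{lry} obtain global acceleration for nonsymmetric problems in a different model, with separate access to a gradient part and a monotone part of $F$.

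\subsection{The main result}
A \emph{method of width $p$} knows $\Omega$, starts from $x_0=0$ and works in rounds. In each round it chooses at most $p$ points, as measurable functions of the previous answers and a random seed. It receives $F$ and all derivatives of $F$ at these points. After $k$ rounds it returns a point $x_k$. The method may depend on $d$ and $k$ in any way, but $p$ does not depend on $d$.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that, for every sufficiently large $\kappa$, some shape $\Omega$ of condition number at most $\kappa$ has the following property. For all $k,p\geqslant1$ and every method of width $p$, there is $F\in\mathcal M(\Omega)$ with $x^*\ne x_0$ such that, with probability at least $0.99$,
\begin{equation}\label{eq:main}
\nm{x_k-x^*}\geqslant\frac12\exp\Big(-\frac{k\,g_\Omega}{(\log\kappa)^c}\Big)\nm{x_0-x^*}.
\end{equation}
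\end{thm}

\begin{coro}\label{cor:lyap}
Let $\Omega$ be as above. Suppose that a deterministic scheme uses one round of bounded width per iteration, and that for all $F\in\mathcal M(\Omega)$ it admits numbers $\mathcal L_k$ satisfying \eqref{eq:lyap} and
\[
\nm{x_k-x^*}^2\leqslant C_\Omega\mathcal L_k,\qquad \mathcal L_0\leqslant C_\Omega\nm{x_0-x^*}^2,
\]
where $\alpha$ and $C_\Omega$ depend only on $\Omega$. Then $\log(1+\alpha)\leqslant2g_\Omega/(\log\kappa)^c$.
\end{coro}
\begin{proof}
We have $\nm{x_k-x^*}^2\leqslant C_\Omega^2(1+\alpha)^{-k}\nm{x_0-x^*}^2$. Compare with \eqref{eq:main} and let $k\to\infty$.
\end{proof}

\subsection{Parameters}
From now on $C$ and $c$ are positive absolute constants that may change from line to line. The construction depends on a large integer $M$, and we set
\[
n=\lfloor M^{c_0}\rfloor,\qquad m=n^2,\qquad\Lambda=n^{1/20},\qquad h=e^{-M}.
\]
Finitely many bounds of the form $n^C$ will appear, with exponents that do not depend on $c_0$. We fix $c_0>0$ so small that all of them are at most $M^{1/20}$. Every statement below is for sufficiently large $M$.

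The Fourier transform is $\hat b(\omega)=(2\pi)^{-1/2}\int e^{-i\omega s}b(s)\dd s$, and $\nm{b_-}^2=\int_{-\infty}^0|\hat b|^2$. Inner products are linear in the first argument.

\section{Bounds on a Fractional Operator}\label{sec:frac}
Let $D=-\dd/\dd s$ on the real line, and let
\[
D^{-\beta}v(s)=\frac1{\Gamma(\beta)}\int_s^\infty(s'-s)^{\beta-1}v(s')\dd s'.
\]
By the binomial theorem, the function
\[
Q(z)=z^{-17/40}\cosh^M\Big(\frac{\log z}{40M}\Big)
\]
is a convex combination of powers $z^{-\beta}$ with $2/5\leqslant\beta\leqslant9/20$. We also write $Q$ for the same combination of the operators $D^{-\beta}$. Its kernel is nonnegative, and $Qv(s)$ depends only on $v$ on $[s,\infty)$. It multiplies $e^{-zs}$ by $Q(z)$ for $z>0$, and its Fourier symbol is $Q(-i\omega)$. Note that $Q(1)=1$.

\subsection{The symbol}
Define
\[
\Psi(\xi)=\log\big(e^{2\xi}Q(e^\xi)^2\big),\qquad\vartheta(\xi)=\pi-\frac\pi2\Psi'(\xi).
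\]
Then $\Psi(0)=0$ and
\[
\Psi'(\xi)=\frac{23}{20}+\frac1{20}\tanh\frac{\xi}{40M}.
\]
On the real line $1.1<\Psi'<1.2$, and $\vartheta$ decreases within $(0.4\pi,0.45\pi)$ with $|\vartheta'|\leqslant1/M$. Since $|\Psi''|\leqslant1/M$ on the strip $|\Im\xi|\leqslant\pi/2$,
\begin{equation}\label{eq:taylor}
\Psi(\xi+i\phi)=\Psi(\xi)+i\phi\Psi'(\xi)+O(1/M),\qquad\xi\in\R,\ |\phi|\leqslant\pi/2 .
\end{equation}

Our linear operator is $D^*Q^2D$. Write its symbol as $\omega^2Q(-i\omega)^2=r(\omega)e^{i\theta(\omega)}$, with $r$ even and $\theta$ odd. For $\omega>0$ it equals $-\exp\Psi(\log\omega-i\pi/2)$. Hence \eqref{eq:taylor} gives
\begin{align}
\theta(\omega)&=\vartheta(\log\omega)+O(1/M)&&(\omega>0),\label{eq:theta}\\
r(\omega)&\leqslant Ce^{\Psi(\xi)}(|\omega|e^{-\xi})^{1.1}&&(|\omega|\leqslant e^\xi),\label{eq:rlow}\\
r(\omega)&\leqslant Ce^{\Psi(M)}(1+h^2\omega^2)&&(\omega\in\R).\label{eq:rhigh}
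\end{align}

\subsection{Admissible functions}
Call a function $a$ \emph{admissible} if $a=Qv$, where $v\geqslant0$ and $e^sv(s)$ is bounded. Such a function is continuous and nonnegative.

\begin{lem}\label{lem:rh}
If $a$ is admissible, then for all $t\in\R$ and $\ell>0$,
\begin{equation}\label{eq:rh}
\Big(\frac1\ell\int_t^{t+\ell}a^{8/5}\Big)^{5/8}\leqslant Ca(t).
\end{equation}
\end{lem}
\begin{proof}
By Minkowski's inequality it suffices to treat $a(s)=(s'-s)^{\beta-1}1_{s<s'}$ with $s'>t$. If $\ell\leqslant(s'-t)/2$, then $a\leqslant2a(t)$ on the interval. Otherwise integrate over all of $(t,s')$, using $\frac85(1-\beta)\leqslant0.96$.
\end{proof}

\section{A Nonlinear Damping Force}\label{sec:force}
\subsection{A potential that is flat on geometric sequences}
We regard $\C^m$ also as a real space, with product $u\cdot v=\Re\dual{u,v}$. For a real function $H$ with real Hessian $H''$, the Levi form is
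\[
\mathfrak L(u)=\tfrac14\big(H''[u,u]+H''[iu,iu]\big).
\]

\begin{lem}\label{lem:H}
There is a function $H:\C^m\to\R$, homogeneous of degree two and smooth away from $0$, with the following properties.
\begin{enumerate}
\item[(i)] Its derivatives up to order four are bounded by $n^C$ on the unit sphere.
\item[(ii)] $\nabla H=0$ at every geometric sequence $(\lambda w^j)_{j=1}^m$, $\lambda,w\in\C$.
\item[(iii)] At every nonzero point and for every $u\in\C^m$,
\begin{equation}\label{eq:levi}
\mathfrak L(u)\geqslant\Big(n^{-2}|u_n|^2-36\big(|u_1|^2+|u_2|^2\big)\Big)_+-n^{-6}|u|^2 .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Put $\varepsilon=n^{-50}$ and consider the holomorphic maps
\[
P(\zeta)=(\zeta_l\zeta_{j+1}-\zeta_{l+1}\zeta_j)_{1\leqslant l,j<m},\qquad
P_1=(P,\ \varepsilon^2\zeta\otimes\zeta),\qquad P_2=P_1\otimes\zeta\otimes\zeta .
\]
With Euclidean norms, define
\[
H_0=|P_1|+|P_2|^{1/2},\qquad H=n^{41}\big(H_0-(\varepsilon+\varepsilon^2)|\zeta|^2\big).
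\]
Property (i) follows from $|P_1|\geqslant\varepsilon^2|\zeta|^2$. On geometric sequences $|P|^2$ vanishes together with its gradient, which gives (ii).

For (iii) we may assume $|\zeta|=1$. If $Z$ is holomorphic and nonzero and $0<t\leqslant1$, the Levi form of $|Z|^{2t}$ is
\[
t|Z|^{2t-2}|Z'u|^2-t(1-t)|Z|^{2t-4}|\dual{Z'u,Z}|^2\geqslant t^2|Z|^{2t-2}|Z'u|^2 .
\]
As $|P_1|=|P_2|\leqslant3$, the Levi form $\mathfrak L_0$ of $H_0$ satisfies
\begin{equation}\label{eq:L0}
\mathfrak L_0(u)\geqslant c\big(|P'u|^2+|P_2'u|^2\big).
\end{equation}

Suppose first that $|P|\geqslant n^{-10}$, and write $u=\lambda\zeta+u^\perp$ with $u^\perp\perp\zeta$. Projecting the middle tensor factor of $P_2'u$ onto $\zeta^\perp$ gives $|u^\perp|\leqslant n^{10}|P_2'u|$. By homogeneity $4\lambda P_2=P_2'u-P_2'u^\perp$, so $|\lambda|\leqslant Cn^{20}|P_2'u|$. Therefore
\begin{equation}\label{eq:case1}
|u|^2\leqslant Cn^{40}\mathfrak L_0(u).
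\end{equation}

Suppose now that $|P|<n^{-10}$. Choose $l$ with $|\zeta_l|^2+|\zeta_{l+1}|^2\geqslant1/m$, and define two commuting difference operators by
\[
(Av)_j=\zeta_lv_{j+1}-\zeta_{l+1}v_j,\qquad(Bv)_j=u_lv_{j+1}-u_{l+1}v_j .
\]
Row $l$ of $P$ is $A\zeta$, and row $l$ of $P'u$ is $Au+B\zeta$. From $A^2u=A(Au+B\zeta)-BA\zeta$ we get
\[
|(A^2u)_j|\leqslant C\epsilon_0\quad(1\leqslant j\leqslant m-2),\qquad\epsilon_0:=|P'u|+n^{-10}|u| .
\]
If $|\zeta_{l+1}|\leqslant(1+1/n)|\zeta_l|$, put $w=\zeta_{l+1}/\zeta_l$. Then $|u_{j+2}-2wu_{j+1}+w^2u_j|\leqslant Cm\epsilon_0$, and $|w|^j\leqslant3$ for $j\leqslant n$. Solving forward gives
\[
\big|u_n-(n-1)w^{n-2}u_2+(n-2)w^{n-1}u_1\big|\leqslant Cn^2m\epsilon_0 .
\]
Otherwise put $w=\zeta_l/\zeta_{l+1}$ and solve backward from $u_m,u_{m-1}$. Since $|w|^{m-n-1}\leqslant e^{-n/2}$, this gives $|u_n|\leqslant2me^{-n/2}|u|+Cm^3\epsilon_0$. In both cases $|u_n|\leqslant3n(|u_1|+|u_2|)+Cn^6\epsilon_0$. By \eqref{eq:L0},
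\begin{equation}\label{eq:case2}
n^{-2}|u_n|^2\leqslant36\big(|u_1|^2+|u_2|^2\big)+Cn^{10}\mathfrak L_0(u)+Cn^{-10}|u|^2 .
\end{equation}
Finally $\mathfrak L\geqslant n^{41}\mathfrak L_0-2n^{-9}|u|^2$ and $\mathfrak L_0\geqslant0$. So either of \eqref{eq:case1} and \eqref{eq:case2} implies \eqref{eq:levi}.
\end{proof}

\subsection{The force on one window}
Let $1\leqslant K\leqslant n^C$ bound $\nm{H''}$, and put $\omega_0=n^4K$. Fix a real $\chi\in C_c^\infty(0,\frac12)$ with $2\pi\nm\chi^2=1$. The curve
\[
\gamma(s)=\omega_0^{-1/2}\chi(s)\big(e^{-ij\omega_0s}\big)_{j=1}^m
\]
consists of geometric sequences. For a function $a$ on $[-1,1]$, define the linear quantities
\begin{gather*}
\zeta(a;s)=\int_{-1}^s\gamma'a,\qquad\zeta(a)=\zeta(a;1),\qquad\rho(a)=\int_{-1}^1(1-|s|)a(s)\dd s,\\
\mathsf O(a)(s)=\int_0^s\big(a-\rho(a)\big),\qquad0\leqslant s\leqslant\tfrac12 .
\end{gather*}
If $a\geqslant0$, then $\int_0^{1/2}a\leqslant2\rho(a)$ and $\nm{\mathsf O(a)}_\infty\leqslant2\rho(a)$.

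Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For a small $\eta>0$ set
\[
Y=-i\nabla H,\qquad\widetilde Y(\zeta,\rho)=\psi\Big(\frac{|\zeta|}{\eta\rho}\Big)Y(\zeta).
\]
When $\rho(a)>0$, we define a potential $\varphi(a)$ and a force $\mathcal E(a)$ by
\begin{gather*}
\varphi(a)=\int_0^{1/2}\widetilde Y\big(\zeta(a;s),\rho(a)\big)\cdot\gamma'(s)\,a(s)\dd s,\\
\int_{-1}^1\mathcal E(a)\,b=Y(\zeta(a))\cdot\zeta(b)-\varphi'(a)[b]\qquad\text{for all real }b .
\end{gather*}
We put $\mathcal E(0)=0$ and extend $\mathcal E(a)$ by zero outside $[-1,1]$.

\begin{lem}\label{lem:window}
There are $\eta,\eta_1\geqslant n^{-C}$ such that the following hold for continuous $a,\tilde a\geqslant0$.
\begin{enumerate}
\item[(i)] $\mathcal E$ is positively homogeneous, $\mathcal E(1)=0$, and $\nm{\mathcal E(a)-\mathcal E(\tilde a)}_\infty\leqslant n^C\nm{a-\tilde a}_\infty$.
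\item[(ii)] If $a$ vanishes to the right of $s_0$, then $\mathcal E(a)$ is Lipschitz on $[s_0,\infty)$ with constant $n^{-2}\rho(a)$.
\item[(iii)] Call $a$ \emph{active} if $\int_0^{1/2}a>\eta_1\rho(a)$. Put $q(a)=\nm{\mathsf O(a)}_\infty/\rho(a)$ if $a$ is active, and $q(a)=0$ otherwise. Then for $a\neq0$,
\begin{equation}\label{eq:hess}
|\varphi''(a)[b,b]|\leqslant n^C\big(\nm{\mathsf O(b)}_\infty^2+q(a)^2\rho(b)^2\big).
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Write $\rho=\rho(a)$. Differentiating $\varphi$ gives
\begin{equation}\label{eq:Eformula}
\begin{split}
\mathcal E(a)(s)={}&\big(Y(\zeta(a))-\widetilde Y(\zeta(a;s),\rho)\big)\cdot\gamma'(s)\\
&-\int_s^1\partial_\zeta\widetilde Y(\zeta(a;s'),\rho)[\gamma'(s)]\cdot\gamma'(s')\,a(s')\dd s'\\
&-(1-|s|)\int_{-1}^1\partial_\rho\widetilde Y(\zeta(a;s'),\rho)\cdot\gamma'(s')\,a(s')\dd s' .
\end{split}
\end{equation}
In the situation of (ii), for $s\geqslant s_0$ the second line vanishes and $\zeta(a;s)=\zeta(a)$. Moreover $|Y-\widetilde Y|\leqslant2K\eta\rho$ and $|\partial_\rho\widetilde Y|\leqslant CK\eta$. So the Lipschitz constant is at most $n^C\eta\rho$, with an exponent independent of $\eta$. We take for $\eta$ a negative power of $n$ that gives (ii).

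The map $\widetilde Y$ is homogeneous of degree one. Its first derivatives are bounded by $n^C$ and its second derivatives by $n^C/\rho$. Since $Y$ is Lipschitz and $\int_0^{1/2}a\leqslant2\rho$, formula \eqref{eq:Eformula} gives the homogeneity and the Lipschitz bound in (i).

Next write $\varphi(a)=\rho^2\Theta(o)$, where $o=\mathsf O(a)/\rho$ and
\[
\Theta(o)=\int_0^{1/2}\widetilde Y\big(\zeta(1+o';s),1\big)\cdot\gamma'(s)\,(1+o'(s))\dd s .
\]
We remove $o'$ from this formula, as one does for equations driven by a scalar signal \citep{sussmann}. Put $A(s)=s+o(s)$ and $\Xi(s)=\int_0^s\gamma''A$, so that $\zeta(1+o';s)=\gamma'A-\Xi$. Let
\[
Z(s,A,\Xi)=\int_0^A\widetilde Y(\lambda\gamma'(s)-\Xi,1)\cdot\gamma'(s)\dd\lambda .
\]
This vanishes for $s=0$ and $s=\frac12$. Integrating its total derivative along $(s,A(s),\Xi(s))$ gives
\[
\Theta(o)=-\int_0^{1/2}\big(\partial_sZ+\partial_\Xi Z[\gamma''A]\big)\dd s .
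\]
Thus $\Theta$ is twice differentiable in the supremum norm, and $\nm{\Theta''}\leqslant n^C$ for $\nm o_\infty\leqslant2$.

We claim that $\Theta(0)=0$ and $\Theta'(0)=0$. The first identity holds because $\zeta(1;s)=\gamma(s)$ and $Y(\gamma)=0$. For the same reason, $\Theta'(0)[o]$ is the integral of
\[
\psi(|\gamma(s)|/\eta)\,H''(\gamma(s))\big[\zeta(o';s),\,i\gamma'(s)\big].
\]
The geometric sequences are parametrized holomorphically, so $i\gamma'(s)$ is tangent to them. By Lemma~\ref{lem:H}(ii) it lies in the kernel of $H''(\gamma(s))$ whenever $\gamma(s)\ne0$. This proves the claim. As $\zeta(1)=0$, it also gives $\mathcal E(1)=0$.

With $v=\mathsf O(b)-\rho(b)o$ we have
\[
\varphi''(a)[b,b]=2\rho(b)^2\Theta(o)+2\rho(b)\Theta'(o)[v]+\Theta''(o)[v,v].
\]
Since $|\Theta(o)|\leqslant n^C\nm o_\infty^2$ and $\nm{\Theta'(o)}\leqslant n^C\nm o_\infty$, this proves \eqref{eq:hess} for active $a$. Take $\eta_1=\eta/(2\max|\gamma'|)$. If $a$ is not active, then $|\zeta(a;s)|\leqslant\eta\rho/2$ for all $s$, and $\varphi$ vanishes near $a$.
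\end{proof}

\subsection{The sum over all windows}
For a function $a$ on $\R$, let $a^{t,\ell}(s)=a(t+\ell s)$, $|s|\leqslant1$. We use the scales $\mathcal I=[e^{-2M},M^{-1}]$, and $\iint$ denotes integration over $\R\times\mathcal I$ with respect to $\dd t\dd\ell/\ell$. For admissible $a$, define
\[
E(a)(s)=\frac{4n\Lambda}M\iint\frac1\ell\,\mathcal E(a^{t,\ell})\Big(\frac{s-t}\ell\Big).
\]
Its formal derivative $E'_a$ is given, for real $b,\tilde b\in L^2(\R)$, by
\begin{equation}\label{eq:Eprime}
\dual{E_a'b,\tilde b}=\frac{4n\Lambda}M\iint\Big(H''(\zeta(a^{t,\ell}))\big[\zeta(b^{t,\ell}),i\zeta(\tilde b^{t,\ell})\big]-\varphi''(a^{t,\ell})\big[b^{t,\ell},\tilde b^{t,\ell}\big]\Big).
\end{equation}
Here $\varphi''(0)$ means $0$, and $H''(0)$ means $H''$ at some fixed nonzero point. We extend $E_a'$ linearly to complex $b$.

The first lemma locates the frequencies that each window sees.
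\begin{lem}\label{lem:square}
There are measures $\varpi_j$ on $\R$ such that, for complex $b\in L^2(\R)$ and every interval $I\subset(0,\infty)$,
\begin{equation}\label{eq:planch}
\int_I\int_\R|\zeta_j(b^{t,\ell})|^2\dd t\frac{\dd\ell}\ell=\int_\R|\hat b(\omega)|^2\varpi_j(\omega I)\dd\omega .
\end{equation}
The mass of $\varpi_j$ is at most $2j$ in total, at least $j/2$ on $[j\omega_0/2,2j\omega_0]$, and at most $C/\omega_0$ outside this interval. Moreover,
\begin{equation}\label{eq:square}
\int_0^\infty\int_\R\nm{\mathsf O(b^{t,\ell})}_\infty^2\dd t\frac{\dd\ell}\ell\leqslant C\nm b^2 .
\end{equation}
\end{lem}
\begin{proof}
Plancherel's theorem in $t$ gives \eqref{eq:planch} with
\[
\dd\varpi_j(\nu)=\frac{|\nu|}{\omega_0}\,2\pi|\hat\chi(\nu-j\omega_0)|^2\dd\nu .
\]
The bounds follow because $2\pi|\hat\chi|^2$ is a fixed, even, rapidly decreasing probability density, and $|\nu|\leqslant3|\nu-j\omega_0|$ outside the stated interval.

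For \eqref{eq:square}, bound the supremum norm by the norm of $H^{3/4}(0,\frac12)$ and apply Plancherel's theorem again. Interpolation between $L^2$ and $H^1$ gives $\nm{\mathsf O(e^{i\nu\cdot})}_{H^{3/4}}\leqslant C\min\{|\nu|,|\nu|^{-1/4}\}$, which is square integrable for $\dd\nu/|\nu|$.
\end{proof}

The last term of \eqref{eq:hess} has no cancellation across scales. It is controlled by admissibility.
\begin{lem}\label{lem:carleson}
If $a$ is admissible, then $\iint q(a^{t,\ell})^2|\rho(b^{t,\ell})|^2\leqslant CM^{2/5}\nm b^2$ for all $b\in L^2(\R)$.
\end{lem}
\begin{proof}
We use Carleson's embedding theorem \citep[Chapter II]{stein}. If a measure on $\R\times(0,\infty)$ gives mass at most $B|I|$ to each box $I\times(0,|I|]$, then the integral of $|\rho(b^{t,\ell})|^2$ against it is at most $CB\nm b^2$. Only continuity, \eqref{eq:rh} and $\int_{\mathcal I}\dd\ell/\ell\leqslant2M$ will be needed, so we may rescale to $I=[0,1]$. We must then bound the integral of $q^2$ over $0\leqslant t\leqslant1$, $\ell\leqslant1$ by $CM^{2/5}$.

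By \eqref{eq:rh}, $a$ vanishes to the right of any of its zeros. So we may assume $a(-1)=1$. For $j\in\mathbb Z$ let $t_j$ be the first point of $[-1,1]$ where $a\leqslant e^{-j}$, or $t_j=1$ if there is none. Windows with $\sup_jt_j\leqslant t<1$ are not active. Let $t\in[t_j,t_{j+1})$ and put $d_j=t_{j+1}-t_j$. Then $a(t_j)=e^{-j}$, and $a\geqslant e^{-j-1}$ on $[-1,t]$. We split the scales into three ranges, using an integer $j_0=O(\log n)$.

First let $\ell\leqslant t-t_j$. The window lies in $[t_j,t_j+2d_j]$, and $\rho(a^{t,\ell})\geqslant e^{-j-1}/2$. Let $\tilde a$ equal $e^ja$ on this interval and zero elsewhere. By \eqref{eq:rh}, $\int\tilde a^{8/5}\leqslant Cd_j$. Split it into $a_1=\tilde a1_{\tilde a\leqslant M}$ and $a_2=\tilde a-a_1$. Since $q\leqslant2$,
\[
q(a^{t,\ell})^2\leqslant C\nm{\mathsf O(a_1^{t,\ell})}_\infty^2+C\nm{\mathsf O(a_2^{t,\ell})}_\infty .
\]
By \eqref{eq:square}, these windows contribute at most $C\nm{a_1}_{L^2}^2+CM\nm{a_2}_{L^1}\leqslant CM^{2/5}d_j$.

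Next let $\ell>2(t-t_{j-j_0})$. Then $a\geqslant e^{j_0-j}$ on $[t-\ell,t-\ell/2]$, so $\rho(a^{t,\ell})\geqslant e^{j_0-j}/8$. On the other hand,
\[
\int_0^{1/2}a^{t,\ell}\leqslant\frac1\ell\int_{t_j}^{t_j+\ell}a\leqslant Ce^{-j}.
\]
We choose $j_0$ with $e^{j_0}\geqslant8C/\eta_1$. Then these windows are not active.

With $d_j'=t_{j+1}-t_{j-j_0}$, the remaining windows contribute at most $4\int_0^{d_j}\log(2d_j'/s)\dd s\leqslant8d_j'$. To conclude, sum over $j$ using $\sum d_j\leqslant2$ and $\sum d_j'\leqslant2(j_0+1)$.
\end{proof}

We can now show that the force is small, and that it damps any band of frequencies at the expense of much lower ones.
\begin{lem}\label{lem:damp}
If $a$ is admissible, then $\nm{E_a'}\leqslant M^{-1/2}$, and for complex $b\in L^2(\R)$,
\begin{equation}\label{eq:damp0}
M\Im\dual{E_a'b,b}\leqslant C\nm b^2+n^C\nm{b_-}^2 .
\end{equation}
If $M^2\leqslant\omega_1\leqslant e^{2M}$, then also
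\begin{equation}\label{eq:damp}
M\Im\dual{E_a'b,b}\leqslant C\nm b^2+n^C\nm{b_-}^2-2\Lambda\int_{\omega_1/\Lambda}^{\omega_1}|\hat b|^2+Cn\Lambda\int_0^{8\omega_1/n}|\hat b|^2 .
\end{equation}
\end{lem}
\begin{proof}
Bound the first term of \eqref{eq:Eprime} by \eqref{eq:planch}. Bound the second, which is symmetric, by \eqref{eq:hess}, \eqref{eq:square} and Lemma~\ref{lem:carleson}. This gives $\nm{E_a'}\leqslant n^CM^{-3/5}\leqslant M^{-1/2}$.

For $b=b_1+ib_2$ with real $b_1,b_2$ we have $\Im\dual{E_a'b,b}=\dual{E_a'b_2,b_1}-\dual{E_a'b_1,b_2}$, so $\varphi''$ drops out. The identity
\[
H''[u_2,iu_1]-H''[u_1,iu_2]=\mathfrak L(u_1-iu_2)-\mathfrak L(u_1+iu_2),\qquad u_1,u_2\in\C^m,
\]
then yields
\[
M\Im\dual{E_a'b,b}=4n\Lambda\iint\Big(\mathfrak L\big(\zeta(\bar b^{\,t,\ell})\big)-\mathfrak L\big(\zeta(b^{t,\ell})\big)\Big).
\]
By Lemma~\ref{lem:square} and the choice of $\omega_0$, the first term contributes at most
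\[
4n\Lambda K\big(2m^2\nm{b_-}^2+Cm\omega_0^{-1}\nm b^2\big)\leqslant n^C\nm{b_-}^2+C\nm b^2 .
\]
Apply \eqref{eq:levi} to the second term. Its error $n^{-6}|u|^2$ contributes at most $8n^{-5}\Lambda m^2\nm b^2\leqslant\nm b^2$. Discarding the positive part in \eqref{eq:levi} proves \eqref{eq:damp0}.

For \eqref{eq:damp}, keep that part for the scales
\[
I=\Big[\frac{n\omega_0}{2\omega_1},\frac{2\Lambda n\omega_0}{\omega_1}\Big]\subset\mathcal I .
\]
If $\omega_1/\Lambda\leqslant\omega\leqslant\omega_1$, then $\omega I\supset[n\omega_0/2,2n\omega_0]$, and so $\varpi_n(\omega I)\geqslant n/2$. For $j=1,2$ we have $\varpi_j(\omega I)\leqslant C/\omega_0$ unless $0<\omega\leqslant8\omega_1/n$. Now \eqref{eq:planch} gives \eqref{eq:damp}.
\end{proof}

\section{A Monotone Chain}\label{sec:chain}
\subsection{Decreasing profiles}
Let $\phi_i$ be the hat function at the node $ih$ of the mesh $h\mathbb Z$. A \emph{profile} is a nonincreasing function $X=\sum_iX_i\phi_i$ such that $e^sX(s)$ is bounded. Then $QDX$ is admissible. With $k_\ell(s)=e^{-|s|/\ell}/(2\ell)$, define
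\[
Sa=\frac1{20M}\int_{\mathcal I}k_\ell*a\,\frac{\dd\ell}\ell,\qquad\Phi(a)=a-Sa+E(a),\qquad\sigma[X]=Q\,\Phi(QDX).
\]
The symbol of $S$ is real and lies in $[0,\frac1{10}]$. Our solution will be built from $X^\circ=\sum_{i\in\mathbb Z}e^{-ih}\phi_i$.

\begin{lem}\label{lem:profile}
The map $\sigma$ has the following properties.
\begin{enumerate}
\item[(i)] If a profile $X$ vanishes on $[s_0,\infty)$, then $\sigma[X]$ is nondecreasing there.
\item[(ii)] There is $\mu_0\in[\frac13,3]$ such that $\int\sigma[X^\circ]D\phi_i=-\mu_0\int X^\circ\phi_i$ for all $i$.
\item[(iii)] If $|DX-DX^\circ|\leqslant\epsilon e^{-s/2}$, then $|\sigma[X]-\sigma[X^\circ]|\leqslant n^C\epsilon e^{-s/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The function $a=QDX$ vanishes on $[s_0,\infty)$, and there $-(k_\ell*a)'=(k_\ell*a)/\ell$. If $|s-t|\leqslant\ell$, then $\rho(a^{t,\ell})\leqslant C(k_\ell*a)(s)$. By Lemma~\ref{lem:window}(ii), for almost every $s>s_0$,
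\[
\frac{\dd}{\dd s}\Phi(a)(s)\geqslant\frac1M\Big(\frac1{20}-\frac{C\Lambda}n\Big)\int_{\mathcal I}\frac{(k_\ell*a)(s)}\ell\frac{\dd\ell}\ell\geqslant0 .
\]
The operator $Q$ preserves monotonicity on $[s_0,\infty)$.

(ii) We have $DX^\circ=e^{-s}(1+O(h))$, and so $a=QDX^\circ=e^{-s}(1+O(h))$. Hence $a^{t,\ell}=e^{-t}(1+O(\ell+h))$, and Lemma~\ref{lem:window}(i) gives $|E(a)|\leqslant n^C(M^{-2}+h)e^{-s}$. Also $0\leqslant Sa\leqslant e^{-s}/5$. So $\Phi(a)$ and $\sigma[X^\circ]$ lie between $e^{-s}/2$ and $2e^{-s}$. Translation invariance and homogeneity give $\sigma[X^\circ](s+h)=e^{-h}\sigma[X^\circ](s)$. Therefore
\[
\int\sigma[X^\circ]D\phi_i=-\frac{e^h-1}h\,e^{-ih}\int_0^h\sigma[X^\circ].
\]
Compare this with $\int X^\circ\phi_i=e^{-ih}\int X^\circ\phi_0$, where $\int X^\circ\phi_0=h(1+O(h))$.

(iii) Each of $Q$, $S$ and $E$ preserves a bound of this form on differences, up to a factor $n^C$. For $E$ this follows from Lemma~\ref{lem:window}(i).
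\end{proof}

Let $V_k=\operatorname{span}\{\phi_1,\dots,\phi_k\}$ with the $L^2$ product, and let $\Pi_k$ be the orthogonal projection onto $V_k$. Fix $N\geqslant2$ and $\delta>0$. Consider the simplex
\[
\mathcal K=\Big\{\sum_{i=1}^Nz_i\phi_i:\ 1\geqslant z_1\geqslant\dots\geqslant z_N\geqslant0\Big\}.
\]
Put $X^-=\sum_{i\leqslant0}e^{-ih}\phi_i$, so that $X^-+z$ is a profile for $z\in\mathcal K$. Define $T:\mathcal K\to V_N$ by
\[
\dual{T(z),\phi_i}=\int\sigma[X^-+z]\,D\phi_i+\mu_0\int X^-\phi_i+\delta,\qquad1\leqslant i\leqslant N .
\]
Lemma~\ref{lem:profile}(i) implies
\begin{equation}\label{eq:onesided}
\dual{T(z),\phi_j}\geqslant\delta\qquad\text{for }z\in\mathcal K\cap V_k,\quad k+2\leqslant j\leqslant N .
\end{equation}
Let $z^N=\sum_{i=1}^Ne^{-ih}\phi_i$. Lemma~\ref{lem:profile}(iii) applies to $X^-+z^N$ with $\epsilon=Ch^{-1}e^{-Nh/2}$. Together with part (ii) and the inverse inequality $\nm{Du}\leqslant C\nm u/h$ on $V_N$, this shows that for fixed $M$,
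\begin{equation}\label{eq:residual}
\nm{T(z^N)+\mu_0z^N}\to0\qquad\text{as }N\to\infty\text{ and }\delta\sqrt N\to0 .
\end{equation}

\subsection{The numerical range}
Put $\Lambda_\xi=\Lambda$ for $2\log M\leqslant\xi\leqslant2M$, and $\Lambda_\xi=1$ for all other real $\xi$.

\begin{lem}\label{lem:range}
There are absolute constants $C_1,C_2\geqslant1$ such that $T$ is Lipschitz with constant $L/4$, where $L=C_2e^{\Psi(M)}$. For almost every $z\in\mathcal K$, every $\lambda\in W(T'(z))$ satisfies
\begin{equation}\label{eq:constraints}
\Re\lambda\geqslant0,\qquad|\Im\lambda|\leqslant\Big(\tan\vartheta(\xi)+\frac{C_1}M\Big)\Re\lambda+\frac{C_1e^{\Psi(\xi)}}{M\Lambda_\xi}\quad\forall\,\xi\in\R .
\end{equation}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:window}(i), $T$ is Lipschitz. Let $a=QD(X^-+z)$. For each window, $\zeta(a^{t,\ell})$ and $\rho(a^{t,\ell})$ are affine in $z$, so each vanishes either identically or only on a null set. In the first case the corresponding term of $\mathcal E$ is constant, and its term in \eqref{eq:Eprime} is zero for all directions $b=QDu$, $u\in V_N$. By Fubini's theorem we may therefore differentiate under the integral at almost every $z$.

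Let $R$ be the unitary multiplier with symbol $e^{i\theta(\omega)}$, so that $Q^*D=R^*QD$. For $u,\tilde u$ in the complexification of $V_N$ we obtain
\[
\dual{T'(z)u,\tilde u}=\dual{R(I-S+E_a')b,\tilde b},\qquad b=QDu,\quad\tilde b=QD\tilde u .
\]
Here $|\hat b|^2=r|\hat u|^2$. By \eqref{eq:rhigh} and the inverse inequality, $\nm b^2\leqslant Ce^{\Psi(M)}\nm u^2$, which gives the Lipschitz constant. Also
\begin{equation}\label{eq:coercive}
\Re\dual{T'u,u}\geqslant\big(0.9\cos(0.46\pi)-M^{-1/2}\big)\nm b^2\geqslant\nm b^2/10 .
\end{equation}

Fix $\xi$, and put $\omega_1=e^\xi$ and $\Delta(\omega)=\theta(\omega)-\vartheta(\xi)$. Let $\mathsf m\in[0.9,1]$ be the symbol of $I-S$. Using $|e^{i\Delta}-1|\leqslant|\Delta|$, $\nm{E_a'}\leqslant M^{-1/2}$ and Young's inequality, we get
\[
\Im\big(e^{-i\vartheta(\xi)}\dual{T'u,u}\big)\leqslant\int\Big(\mathsf m\sin\Delta+\frac{\Delta^2}{100}\Big)|\hat b|^2+\Im\dual{E_a'b,b}+\frac{25}M\nm b^2 .
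\]
For $\omega<0$ we have $\Delta\in[-0.91\pi,-0.79\pi]$, and the bracket is at most $-1/10$. This absorbs the term $n^C\nm{b_-}^2/M$ from Lemma~\ref{lem:damp}. For $\omega>0$, by \eqref{eq:theta}, the bracket is at most
\[
2\Delta_+\leqslant\frac2M\log^+\frac{\omega_1}\omega+\frac CM .
\]
By \eqref{eq:rlow},
\begin{equation}\label{eq:logr}
r(\omega)\log\frac{\omega_1}\omega\leqslant Ce^{\Psi(\xi)}\frac\omega{\omega_1}\qquad(0<\omega\leqslant\omega_1).
\end{equation}
We claim that
\begin{equation}\label{eq:halfplane}
\Im\big(e^{-i\vartheta(\xi)}\dual{T'u,u}\big)\leqslant\frac CM\nm b^2+\frac{Ce^{\Psi(\xi)}}{M\Lambda_\xi}\nm u^2 .
\end{equation}
If $\Lambda_\xi=1$, this follows from \eqref{eq:damp0} and \eqref{eq:logr}. If $\Lambda_\xi=\Lambda$, we use \eqref{eq:damp}. Its negative term cancels the logarithm on $[\omega_1/\Lambda,\omega_1]$, and \eqref{eq:logr} handles $\omega<\omega_1/\Lambda$. For its last term, \eqref{eq:rlow} gives
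\[
n\Lambda\int_0^{8\omega_1/n}|\hat b|^2\leqslant C\Lambda n^{-1/10}e^{\Psi(\xi)}\nm u^2=\frac C\Lambda e^{\Psi(\xi)}\nm u^2 .
\]
This proves \eqref{eq:halfplane}. Divide it by $\cos\vartheta(\xi)\geqslant c$ and use \eqref{eq:coercive} to bound $\Im\lambda$. The bound on $-\Im\lambda$ follows because $T'$ is real.
\end{proof}

\subsection{The resolvent}
Let $\Omega^0$ be the set of all $\lambda$ with $|\lambda|\leqslant2L$ that satisfy \eqref{eq:constraints}. It is compact, convex and symmetric, contains $[0,2L]$, and depends only on $M$.

By Lemma~\ref{lem:range}, $T$ is monotone. So for each $y\in V_N$ there is a unique $z=J(y)\in\mathcal K$ with
\begin{equation}\label{eq:vi}
\dual{T(z)+L(z-y),z'-z}\geqslant0\quad\forall\,z'\in\mathcal K,
\end{equation}
and both $J$ and $I-J$ are nonexpansive. Let $\widetilde J$ be the convolution of $J$ with a smooth probability density supported in the ball of radius $\delta/(2L)$.

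\begin{lem}\label{lem:resolvent}
For every $y\in V_N$, the following hold.
\begin{enumerate}
\item[(i)] $W\big(L(I-\widetilde J'(y))\big)\subset\Omega^0\cap\{|\lambda|\leqslant L\}$.
\item[(ii)] If $0\leqslant k<N$ and $\nm{y-\Pi_ky}\leqslant\delta/(2L)$, then $\widetilde J(y)=\widetilde J(\Pi_{k+1}y)\in V_{k+1}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Suppose first that $T$ is $C^1$ near $\mathcal K$. Fix a face of $\mathcal K$, and consider the set of $y$ for which $z=J(y)$ lies in its relative interior. On this set $L(y-z)-T(z)$ is orthogonal to the face. The derivative of a Lipschitz map vanishes almost everywhere on each of its level sets. So for almost every such $y$ and every complex unit vector $u$, the vector $w=J'(y)u$ is tangent to the face, and $v=L(u-w)$ satisfies $\dual{v,w}=\dual{T'(z)w,w}$. Hence
\[
\dual{v,u}=\dual{T'(z)w,w}+\nm v^2/L,\qquad\nm w\leqslant1,\quad\nm v\leqslant L .
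\]
The conditions \eqref{eq:constraints} survive multiplication by a number in $[0,1]$ and addition of a nonnegative number. So they hold for $\dual{v,u}$, and by convexity they survive the convolution.

In general, compose $T$ with a slight contraction towards the centre of $\mathcal K$ and mollify. This gives smooth maps that satisfy \eqref{eq:constraints} and converge uniformly to $T$ on $\mathcal K$. Their resolvents converge uniformly to $J$, so the derivatives of the convolutions converge to $\widetilde J'$.

(ii) Assume $\nm{y-\Pi_ky}\leqslant\delta/L$. Let $z$ solve \eqref{eq:vi} with $\mathcal K$ replaced by $\mathcal K\cap V_{k+1}$. It depends only on $\Pi_{k+1}y$, and we show that $z=J(y)$. The vertices of $\mathcal K$ are $\phi_1+\dots+\phi_j$, $0\leqslant j\leqslant N$. So it suffices to prove
\[
\dual{T(z)+L(z-y),\phi_j}\geqslant0\qquad(j\geqslant k+2).
\]
For these $j$ we have $\phi_j\perp V_k$, and hence $L\dual{y,\phi_j}\leqslant\delta$. If $j\geqslant k+3$, the claim now follows from \eqref{eq:onesided}. If $j=k+2$, apply \eqref{eq:onesided} to $z-z_{k+1}\phi_{k+1}\in\mathcal K\cap V_k$. Since $\nm{\phi_j}^2=2h/3$ and $\dual{\phi_{k+1},\phi_{k+2}}=h/6$,
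\[
\dual{T(z),\phi_{k+2}}\geqslant\delta-\frac L4\cdot\frac{2h}3z_{k+1}=\delta-L\dual{z,\phi_{k+2}}.
\]
This proves $z=J(y)$. Averaging over perturbations of $y$ of norm at most $\delta/(2L)$ gives (ii).
\end{proof}

\section{The Gap between the Two Rates}\label{sec:proof}
\subsection{The spectral rate}
We now define the shape by
\[
\mu=\frac{L\mu_0}{L-\mu_0},\qquad\Omega=\frac\mu2+\Omega^0 .
\]
It depends only on $M$. Since $\frac13\leqslant\mu\leqslant4$, its condition number is at most $Ce^{1.2M}\leqslant e^{2M}$.

\begin{lem}\label{lem:green}
We have $g_\Omega\geqslant c\,h\Lambda^{c}$.
\end{lem}
\begin{proof}
For $w=\xi+i\phi$ with $|\phi|<\pi/2$, let $\lambda(w)=-e^{\Psi(w)}/\Lambda$. By \eqref{eq:taylor},
\[
|\lambda(w)|\geqslant\frac{e^{\Psi(\xi)}}{2\Lambda},\qquad|\arg\lambda(w)|=\vartheta(\xi)+\Psi'(\xi)\Big(\frac\pi2-|\phi|\Big)+O(1/M).
\]
If $\lambda(w)\in\Omega^0$, then $|\lambda(w)|\leqslant2L$ forces $\xi\leqslant2M$. Moreover, \eqref{eq:constraints} with the same $\xi$ gives $\pi/2-|\phi|\leqslant C\Lambda/(M\Lambda_\xi)$. So $G(w)=G_{\Omega^0}(\lambda(w))$ is positive and harmonic on the strip and the half-strip
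\[
\Big\{|\phi|<\frac{\pi}{2(1+\epsilon_1)}\Big\},\qquad\Big\{\xi>2\log M,\ |\phi|<\frac{\pi}{2(1+\epsilon_2)}\Big\},
\]
where $\epsilon_1=C\Lambda/M$ and $\epsilon_2=C/M$. These are mapped conformally onto the right half-plane by $e^{(1+\epsilon_1)w}$ and $\sinh\big((1+\epsilon_2)(w-2\log M)\big)$, respectively. By Harnack's inequality, a positive harmonic function $v$ on that half-plane satisfies $v(t_1)\geqslant(t_1/t_2)v(t_2)$ for $0<t_1<t_2$.

Define real numbers $\xi_1,\xi_2$ by $\lambda(\xi_1)=-\mu/2$ and $\lambda(\xi_2)=-6L$. Then $G(\xi_1)=g_\Omega$. Comparison with the disc of radius $2L$ gives $G(\xi_2)\geqslant\log3$. Since $|\Psi''|\leqslant1/M$,
\[
\xi_1=\frac{\log\Lambda}{\Psi'(0)}+O(1),\qquad\xi_2=M+\frac{\log\Lambda}{\Psi'(M)}+O(1).
\]
Apply Harnack's inequality in the strip between $\xi_1$ and $2\log M+1$, and in the half-strip between $2\log M+1$ and $\xi_2$. As $\epsilon_1\log M$ and $\epsilon_2M$ are bounded,
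\[
g_\Omega\geqslant ce^{\xi_1-\xi_2}\geqslant c\,h\,\Lambda^{1/\Psi'(0)-1/\Psi'(M)}.
\]
The exponent is a positive absolute constant, because $\Psi'(M)-\Psi'(0)=\frac1{20}\tanh\frac1{40}$.
\end{proof}

\subsection{The global rate}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M=\lfloor\frac12\log\kappa\rfloor$ and the shape $\Omega$ above. By Lemma~\ref{lem:green}, $h\leqslant g_\Omega/(\log\kappa)^c$ for some absolute $c>0$. So it suffices to prove \eqref{eq:main} with the factor $\frac12e^{-kh}$.

Fix $k$ and $p$, and put $\epsilon=e^{-kh}/100$ and $y^N=(1-\mu_0/L)z^N$. We have $(L+\mu)y^N=Lz^N$ and $J(z^N+T(z^N)/L)=z^N$. By \eqref{eq:residual}, we can choose $N>k$ large and $\delta<\epsilon$ small so that
\begin{equation}\label{eq:approxzero}
\nm{(L+\mu)y^N-L\widetilde J(y^N)}\leqslant\mu\epsilon/2 .
\end{equation}
Functions in $V_k$ vanish on $[(k+1)h,\infty)$. So for $N$ large we also have
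\begin{equation}\label{eq:tail}
\nm{(I-\Pi_k)y^N}\geqslant0.9\,e^{-kh}\nm{y^N},\qquad\tfrac12\leqslant\nm{y^N}\leqslant1 .
\end{equation}

For a linear isometry $U:V_N\to\R^d$ and $R_0\geqslant2$, define the $C^\infty$ map
\[
F_U(x)=(L+\mu)x-L\big(1-\psi(\nm x/R_0)\big)\,U\widetilde J(U^*x).
\]
The matrix $F_U'(x)-\mu I$ is a convex combination of $LI$ and $L(I-U\widetilde J'U^*)$, plus a term from the derivative of the cutoff. Since $\widetilde J$ is bounded, we can fix $R_0$, independently of $d$, so that this term has norm at most $\mu/10$. By Lemma~\ref{lem:resolvent}(i), each point of $W(F_U'(x))-\mu/2$ is then within $\mu/10$ of $\lambda+\mu/2$ for some $\lambda\in\Omega^0$ with $|\lambda|\leqslant L$. Such a point lies in $\Omega^0$, because all slopes in \eqref{eq:constraints} exceed one. Thus $F_U\in\mathcal M(\Omega)$. By strong monotonicity and \eqref{eq:approxzero}, its zero satisfies
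\begin{equation}\label{eq:zero}
\nm{x^*-Uy^N}\leqslant\epsilon .
\end{equation}

Now let $U$ be uniformly distributed and independent of the seed of the method. Run the method with a modified oracle that in round $j$ uses $\Pi_j\widetilde J(\Pi_j\,\cdot)$ in place of $\widetilde J$. Count the output as a query of round $k+1$. In this run, each query $x$ of round $j$ depends only on the seed and on the restriction of $U$ to $V_{j-1}$. Conditionally on these,
\[
\mathbb E\,\nm{(I-\Pi_{j-1})U^*x}^2\leqslant\frac N{d-N}\nm x^2 .
\]
There are at most $kp+1$ queries. So for $d$ large, with probability at least $0.99$, every query $x$ of every round $j$ satisfies
\[
\nm x>2R_0\qquad\text{or}\qquad\nm{(I-\Pi_{j-1})U^*x}<\frac\delta{2L}.
\]
On this event, Lemma~\ref{lem:resolvent}(ii) shows that the modified map agrees with $F_U$ in a neighbourhood of each query. By induction on the rounds, the modified run is then the true run.

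If $\nm{x_k}>2R_0$, the desired bound is immediate. Otherwise \eqref{eq:tail} and \eqref{eq:zero} give
\[
\nm{x_k-x^*}\geqslant\nm{(I-\Pi_k)(U^*x_k-y^N)}-\epsilon\geqslant0.9\,e^{-kh}\nm{y^N}-2\epsilon\geqslant\tfrac12e^{-kh}\nm{x^*}.
\]
By averaging, there is a fixed $U$ for which this holds with probability at least $0.99$ over the seed.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
We have shown that, under the same convex constraint on the numerical range, nonlinear monotone equations can be harder than affine ones by an unbounded factor. In particular, the estimate \eqref{eq:affine} has no nonlinear counterpart, even if $g_\Omega$ is divided by a universal constant and the prefactor is allowed to depend on $\Omega$. The fact that Lyapunov analysis matches the spectral rate in convex minimization is therefore not an instance of a rule that holds uniformly over all convex shapes. By Corollary~\ref{cor:lyap}, a systematic construction of strong Lyapunov functions must sometimes fall far short of that rate, and the cause lies in the problem class.

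The result has limits. The exponent $c$ in our proof is very small, and we have not determined how large the gap can be for a given $\kappa$. Our shapes depend on $\kappa$, and their boundaries turn slowly over many scales, so the argument gives no gap for a sector. As with other dimension-free lower bounds, the hard problem and its dimension depend on the number of rounds. It would be interesting to find the geometric quantity that replaces $g_\Omega$ for nonlinear problems.

\end{document}
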